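# Learning From Reviews: Exact Exponents for Terminal Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Xon (2026) shows that a constant almost-sure learning exponent from review counts, if one exists, is at most the full-history exponent. This paper proves existence and computes the exponent under conditions of positive, weak, and negative selection, for any number of categories. The results follow from two-sided almost-sure bounds that do not presuppose a limit. For strictly separated binary ratings, positive selection attains the full-history exponent. Negative selection attains it up to an explicit threshold and yields a smaller, explicit exponent beyond the threshold. With Lipschitz review probabilities and selection strictly short of the threshold, the total information discarded by the summary converges to a finite constant. Some restriction on selection is necessary: in a three-category market with strict separation, the exponent almost surely fails to exist.

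JEL Codes: C11, C44, D83, L15

Keywords: Bayesian learning, large deviations, online reviews, selection effect, speed of learning

## 1. Introduction

Acemoglu et al. (2022) assign an exponential rate to learning from review counts when beliefs determine who buys. Xon (2026) shows that their formula can exceed the information in the underlying history. Theorem 1 of that paper replaces the formula with an inequality: if the posterior has a constant almost-sure exponent under quality $Q$, that exponent is at most the full-history exponent $d_Q$. The existence and value of the exponent are left open, as is the comparison with the full history under negative selection.

The exponent depends on the most likely way for a good product to accumulate the counts of a bad one. The route behind Xon's bound keeps beliefs near zero throughout. Another route first holds the counts where the two qualities are hard to distinguish, and only later lets beliefs fall. Under negative selection, optimistic beliefs attract buyers who leave worse reviews, so this detour can be more likely. Evaluating it requires the posterior at counts that are rare under both qualities.

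This paper locates that posterior on two explicit cones of counts. The cones give almost-sure lower and upper bounds on the exponent (Theorem 1), and the bounds coincide under each of three selection conditions (Theorem 2).

The binary case shows the form of the answer. Suppose selection is negative and the qualities are strictly separated. Let $a$ and $b$ be the probabilities of a favorable review for a bad and a good product under correct beliefs. Let $c$ be the probability for a good product believed to be bad. Write $K$ for Bernoulli relative entropy, and define $x\in(a,b)$ and $C$ by $C=K(x,a)=K(x,b)$. The quality-zero exponent exists and equals

$$R_0=\min_{0\le w\le a/x}\left\{wC+(1-w)K\!\left(\frac{a-wx}{1-w},\,c\right)\right\}.\tag{1}$$

Here $w$ is the share of reviews spent on the detour. The summary matches the full-history exponent exactly when $K(x,c)\le 2C$.

Two further results concern precision and limits. Theorem 3 gives conditions under which the gap in Xon's finite-horizon inequality converges to a constant, and it determines the posterior up to a constant factor. Theorem 4 constructs a strictly separated market with no exponent at all.

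The analysis builds on Xon's observation that both likelihoods must be evaluated at the belief generated by the realized history, and that the rate is therefore a path problem. Lemma 1 uses the projection argument from testing against an adaptive adversary (Brandão et al., 2020), which also drives the positive-selection case. Paths that run along an interface appear in the large-deviation theory of Dupuis and Ellis (1992). Their interface is given in advance, whereas here it is determined by the probabilities being estimated.

The next section records the model and the existing bounds. The two-sided bounds and exact exponents follow, and then the finite-horizon refinement. Primitive examples cover both sides of the threshold before the nonexistence construction and a final statement of scope.

## 2. The existing rate bounds

Reported actions fall in categories $1,\dots,m$. Under quality $Q\in\{0,1\}$ and belief $q$, the next category has law $\pi_Q(q)=(\pi_Q(i,q))_{i\le m}$. Throughout, each $\pi_Q(i,\cdot)$ is continuous on $[0,1]$ and at least $e^{-M}$, for some finite $M$.

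Let $H_n=(Y_1,\dots,Y_n)$ be the category history and $S_n$ its vector of counts. Write $|y|=\sum_i|y_i|$ and $p_Q(s)=P_Q(S_{|s|}=s)$. With prior $\eta\in(0,1)$, the system is defined recursively by

$$q(s)=\frac{\eta p_1(s)}{\eta p_1(s)+(1-\eta)p_0(s)},\qquad P_Q(Y_t=i\mid H_{t-1})=\pi_Q(i,q(S_{t-1})).\tag{2}$$

Set $q_n=q(S_n)$. *Complete learning* means that $q_n\to Q$ almost surely under each $P_Q$.

Let $\mathcal P_Q$ be the convex hull of $\{\pi_Q(q):q\in[0,1]\}$. *Separation* means $\mathcal P_0\cap\mathcal P_1=\emptyset$. It is implied by *strict separation*, under which the probability of some set of categories has disjoint ranges under the two qualities.

For $y\in\mathbb R_+^m$ and a positive vector $\nu$, define

$$D(y\|\nu)=\sum_i y_i\log\frac{y_i}{|y|\nu_i},\qquad D(0\|\nu)=0.$$

This function is continuous, convex, and homogeneous of degree one in $y$. Differences $D(y\|\nu)-D(y\|\nu')$ are linear in $y$. Let $N(s)$ be the number of histories with count $s$, and let $\nu^s=\prod_i\nu_i^{s_i}$. The method of types (Cover and Thomas, 2006, Section 11.1) gives

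$$(|s|+1)^{-m}e^{-D(s\|\nu)}\le N(s)\,\nu^s\le e^{-D(s\|\nu)}.\tag{3}$$

The endpoint laws and the full-history exponents are

$$a=\pi_0(0),\quad b=\pi_1(1),\quad c=\pi_1(0),\quad c'=\pi_0(1),\qquad d_0=D(a\|c),\quad d_1=D(b\|c').$$

Results are stated for quality zero. The quality-one versions exchange the quality subscripts, $a$ with $b$, $c$ with $c'$, and $q$ with $1-q$. Put

$$R_{0,n}=-\frac1n\log q_n,\qquad I_n^S=D_{\mathrm{KL}}(P_0^{S_n}\|P_1^{S_n}),\qquad I_n^H=D_{\mathrm{KL}}(P_0^{H_n}\|P_1^{H_n}).$$

Theorem 4 of Acemoglu et al. (2022) asserts that $R_{0,n}\to D(a\|b)$. Under complete learning, Theorem 1 of Xon (2026) proves $I_n^S\le I_n^H=nd_0+o(n)$. It deduces that $d_0$ bounds any constant almost-sure limit of $R_{0,n}$, as well as the decay rate under $P_1$ of summary events that are typical under $P_0$.

One reduction is used repeatedly. Under complete learning, $P_0$-almost surely,

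$$S_n/n\to a,\qquad \log p_0(S_n)=O(\log n),\qquad R_{0,n}=-\frac1n\log p_1(S_n)+o(1).\tag{4}$$

The first claim is the strong law for bounded martingale differences. There are at most $(n+1)^m$ counts, so $p_0(S_n)<(n+1)^{-m-2}$ has probability at most $(n+1)^{-2}$. Borel–Cantelli gives the second claim, and (2) then gives the third.

## 3. Two-sided bounds for the posterior exponent

Define

$$J_Q(y)=\min_{\nu\in\mathcal P_Q}D(y\|\nu).$$

This function is continuous and homogeneous. Joint convexity of relative entropy makes it convex, and hence subadditive.

LEMMA 1 (Likelihood bound). *Every count satisfies $p_Q(s)\le e^{-J_Q(s)}$. Under separation, $\mathbb E_0q_n$ and $\mathbb E_1(1-q_n)$ decay exponentially, so complete learning holds.*

PROOF. Take $s\ne0$, put $x=s/|s|$, and let $\nu$ attain $J_Q(x)$. The derivative of $D(x\|\cdot)$ at $\nu$ toward $\pi_Q(q)$ is nonnegative. Thus $\sum_i\pi_Q(i,q)x_i/\nu_i\le1$ for every $q$, and $\prod_{t\le n}x_{Y_t}/\nu_{Y_t}$ is a nonnegative $P_Q$-supermartingale. It equals $e^{J_Q(s)}$ when $S_n=s$, which proves the first claim.

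By (2),

$$(1-\eta)\mathbb E_0q_n=\eta\,\mathbb E_1(1-q_n)\le\sum_{|s|=n}\min\{p_0(s),p_1(s)\}\le(n+1)^me^{-\delta n},$$

where $\delta=\min_{|x|=1}\max\{J_0(x),J_1(x)\}$. Separation makes $\delta$ positive. □

Let $B_0=\{i:\min_q\pi_0(i,q)>\max_q\pi_1(i,q)\}$ collect the categories that unambiguously favor quality zero. Define

$$G_0=\left\{y\in\mathbb R_+^m:\ D(y\|a)<J_1(y),\ \text{and } y_i>0 \text{ for all } i \text{ or for some } i\in B_0\right\}.\tag{5}$$

The first requirement is a compact family of strict linear inequalities. Hence $G_0$ is a convex cone that excludes the origin and is open relative to $\mathbb R_+^m$. It contains $a$ if $a\notin\mathcal P_1$ and is empty otherwise. The cone $G_1$ is defined symmetrically, and all boundaries are relative to $\mathbb R_+^m$.

The next lemma shows that beliefs vanish throughout $G_0$, including at counts that quality zero rarely produces. With $\tau$ real, set

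$$V_Q(y)=\limsup_{\tau\to\infty,\ s/\tau\to y}-\frac1\tau\log p_Q(s).$$

This function is upper semicontinuous and homogeneous of degree one, and $0\le V_Q(y)\le M|y|$. Vector inequalities are coordinatewise.

LEMMA 2 (Beliefs at rare counts). *Suppose complete learning holds.*

*(i) For each compact $\mathcal K\subset G_0$ there is $\delta>0$ such that $q(s)\le e^{-\delta\tau}$ whenever $s/\tau\in\mathcal K$ and $\tau$ is large.*

*(ii) If $0\le y\le y'$, then*

$$V_Q(y')\le V_Q(y)+M|y'-y|.\tag{6}$$

*If also $y,y'\in G_0$, then*

$$V_Q(y')\le V_Q(y)+D(y'-y\,\|\,\pi_Q(0)).\tag{7}$$

*(iii) For $y\in G_0$, $V_Q(y)\le D(y\|\pi_Q(0))$.*

PROOF. Given $s'/\tau\to y'$, let $s$ be the coordinatewise minimum of $s'$ and $\lfloor\tau y\rfloor$. Then $s\le s'$ and $s/\tau\to y$. The counts form a Markov chain, and any one continuation from $s$ to $s'$ has probability at least $e^{-M|s'-s|}$. This proves (6).

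The other claims are first established on the relatively open cone $Z=\{y:V_0(y)<J_1(y)\}$. If $s/\tau\to y\in Z$, Lemma 1 and (2) give

$$\limsup\frac1\tau\log q(s)\le V_0(y)-J_1(y)<0.$$

A subsequence argument yields (i) for compact subsets of $Z$.

Suppose the box with corners $y\le y'$ lies in $Z$. Beliefs then tend to zero uniformly over the counts between $s$ and $s'$. Every continuation from $s$ to $s'$ therefore has probability $e^{o(\tau)}\pi_Q(0)^{s'-s}$, uniformly, and summing with (3) gives (7). If only the segment from $y$ to $y'$ lies in $Z$, divide it into pieces short enough that their boxes lie in $Z$, and add the inequalities. Applying (7) to the pair $y/2,\,y$ and using homogeneity gives (iii) on $Z$.

It remains to prove $G_0\subseteq Z$. Fix $y\in G_0$. The first step is to find $z\in Z\cap G_0$ whose support is contained in that of $y$.

If $y_i>0$ for some $i\in B_0$, take the $i$th unit vector. Then

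$$V_0(z)\le-\log\min_q\pi_0(i,q)<-\log\max_q\pi_1(i,q)=J_1(z).$$

Otherwise $y$ is positive, and we take $z=a$. By (4), there are counts $s_n$ with $s_n/n\to a$ and $\log p_0(s_n)=o(n)$. If $s/\tau\to a$, then eventually $s\ge s_n$ for $n=\lfloor(1-\varepsilon)\tau\rfloor$. Thus $V_0(a)\le M\varepsilon$ for every $\varepsilon\in(0,1)$, so $V_0(a)=0<J_1(a)$.

Now put $y_u=(1-u)z+uy\in G_0$ for $u\in[0,1]$. If this segment leaves $Z$, there is a smallest $u>0$ with $y_u\notin Z$. The support inclusion gives $(1-\varepsilon)y_v\le y_u$ for $v<u$ close to $u$. Since $y_v\in Z$, (6) and (iii) give

$$V_0(y_u)\le(1-\varepsilon)D(y_v\|a)+M\,|y_u-(1-\varepsilon)y_v|.$$

Letting $v\uparrow u$ and then $\varepsilon\downarrow0$ yields $V_0(y_u)\le D(y_u\|a)<J_1(y_u)$. Hence $y_u\in Z$, a contradiction. □

Suppose $a\notin\mathcal P_1$. For $0\le y\le a$, define

$$\Phi(y)=J_1(y)+D(a-y\|c).$$

The first term bounds from below the quality-one cost of reaching $ny$. The second is the cost of continuing to $na$ at belief zero. Over $0\le y\le a$, set

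$$r_0=\min_{y\in\partial G_0}\Phi(y),\qquad \bar r_0=\min_{y\in\{0\}\cup(\partial G_0\cap\partial G_1)}\Phi(y).\tag{8}$$

With $\ell_i=\log(a_i/c_i)$, the marginal cost of a short detour is

$$\gamma_0=\min\{J_1(x)-\ell\cdot x:\ x\in\partial G_0,\ |x|=1\}.\tag{9}$$

The set in (9) is nonempty because $a\in G_0$ and $c\notin G_0$. These finite-dimensional programs involve only the functions $\pi_Q$. They do not require solving (2).

THEOREM 1 (Almost-sure rate bounds). *Suppose complete learning holds and $a\notin\mathcal P_1$, as is the case under separation. Then, $P_0$-almost surely,*

$$0<J_1(a)\le r_0\le\liminf_nR_{0,n}\le\limsup_nR_{0,n}\le\bar r_0\le d_0.\tag{10}$$

*The same bounds hold for $I_n^S/n$. Moreover, $r_0=d_0$ if and only if $\gamma_0\ge0$.*

*Every sequence of events with $P_0(S_n\in\mathcal C_n)\to1$ satisfies $\limsup_n-n^{-1}\log P_1(S_n\in\mathcal C_n)\le\bar r_0$. For some such sequence, the corresponding lower limit is at least $r_0$.*

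*The bound $\limsup_nR_{0,n}\le d_0$ holds almost surely under complete learning alone.*

PROOF. Since $0\in\partial G_0$ and $\Phi(0)=d_0$, we have $r_0\le\bar r_0\le d_0$. Subadditivity gives $\Phi(y)\ge J_1(y)+J_1(a-y)\ge J_1(a)>0$. The main claim is that all counts $s_n$ with $|s_n|=n$ and $s_n/n\to a$ satisfy

$$r_0\le\liminf_n-\frac1n\log p_1(s_n)\le\limsup_n-\frac1n\log p_1(s_n)\le\bar r_0.\tag{11}$$

For the lower bound, let $\rho(y)$ be the $|\cdot|$-distance from $y$ to $\mathbb R_+^m\setminus G_0$, and fix $0<\varepsilon<\rho(a)$. For large $n$, each history ending at $s_n$ has a last count $u$ with $\rho(u/n)<\varepsilon$, and this count satisfies $\rho(u/n)\ge\varepsilon-1/n$. All later counts, divided by $n$, lie in the compact set $\{y:\rho(y)\ge\varepsilon,\ |y|\le1\}\subset G_0$.

By Lemma 2(i), each such continuation from $u$ has quality-one probability at most $e^{o(n)}c^{s_n-u}$, uniformly. Lemma 1 and (3) give

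$$p_1(s_n)\le e^{o(n)}\sum_u\exp\{-J_1(u)-D(s_n-u\|c)\}.$$

The sum has at most $(n+1)^m$ terms. The lower limit in (11) is therefore at least $\min\{\Phi(y):0\le y\le a,\ \rho(y)=\varepsilon\}$. As $\varepsilon\downarrow0$, the minimizers accumulate only on $\partial G_0$, which gives the bound $r_0$.

For the upper bound, it suffices to show $V_1(a)\le\bar r_0$. Lemma 2(iii) gives $V_1(a)\le d_0=\Phi(0)$. Now take $y\le a$ in $\partial G_0\cap\partial G_1$. The definitions of the cones give

$$D(y\|a)\le J_1(y)\le D(y\|b)\le J_0(y)\le D(y\|a),$$

so $J_1(y)=D(y\|b)$. For $\varepsilon>0$, put $\varepsilon'=e^M\varepsilon$. Then

$$y+\varepsilon b\ \le\ y+\varepsilon'a\ \le\ (1+\varepsilon')a.$$

The first vector lies in $G_1$, and the other two lie in $G_0$. Apply the quality-one version of Lemma 2(iii) to the first vector, then (6), then (7):

$$(1+\varepsilon')V_1(a)\le D(y+\varepsilon b\,\|\,b)+M\varepsilon'+D(a-y\|c).$$

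Letting $\varepsilon\downarrow0$ gives $V_1(a)\le\Phi(y)$ and proves (11).

Equations (4) and (11) give (10). The variable $n^{-1}\log\{p_0(S_n)/p_1(S_n)\}$ is bounded by $M$ in absolute value and differs from $R_{0,n}$ by $o(1)$. Fatou's lemma in both directions gives the bounds on $I_n^S/n$.

Any typical events $\mathcal C_n$ contain counts $s_n$ with $s_n/n\to a$, so (11) gives their upper bound. For the lower bound, take $\mathcal C_n=\{s:|s|=n,\ |s/n-a|\le\varepsilon_n\}$ with $\varepsilon_n\downarrow0$ slowly. Apply (11) to the most likely of its at most $(n+1)^m$ points under $P_1$.

Next, write

$$\Phi(y)=d_0+\{J_1(y)-\ell\cdot y\}+D(a-y\|a).$$

The term in braces is homogeneous, and the last term is nonnegative and $O(|y|^2)$. Since $\partial G_0$ is a cone, $r_0=d_0$ exactly when $\gamma_0\ge0$.

Finally, assume only complete learning, and let $L_n=\log(dP_0^{H_n}/dP_1^{H_n})$. The martingale strong law gives $L_n/n\to d_0$. Also,

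$$\mathbb E_0\!\left[e^{-L_n}\frac{p_0(S_n)}{p_1(S_n)}\right]=\mathbb E_1\!\left[\frac{p_0(S_n)}{p_1(S_n)}\right]=1.$$

By Markov's inequality and Borel–Cantelli, $\log\{p_0(S_n)/p_1(S_n)\}\le L_n+2\log n$ eventually. This proves the last claim. □

## 4. Exact exponents under selection

Each of the following conditions closes the gap in (10). Write $h_i=\log(a_i/b_i)$, and let $C(a,c)=\min_{|x|=1}\max\{D(x\|a),D(x\|c)\}$ denote Chernoff information.

**(P) Positive selection.** For every $q$, $\sum_ia_i\pi_1(i,q)/c_i\le1$. The condition is *strict* if equality requires $\pi_1(q)=c$.

**(W) Weak selection.** There is $\varepsilon<C(a,c)/2$ with $\pi_1(i,q)\le e^\varepsilon c_i$ for all $i$ and $q$. Every category with $a_i>c_i$ belongs to $B_0$.

**(N) Negative selection.** The laws $a$ and $b$ differ, and every category with $h_i\ne0$ belongs to $B_0\cup B_1$. For each $q$ there are $\kappa_0,\kappa_1\ge0$ with

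$$\pi_0(i,q)\le a_i(1+\kappa_0h_i),\qquad \pi_1(i,q)\le b_i(1-\kappa_1h_i)\qquad\text{for all } i.\tag{12}$$

Condition (P) holds if $a_i/c_i$ decreases in $i$ and each $\pi_1(q)$ first-order dominates $c$. Condition (W) requires no monotonicity. Condition (N) implies separation. Because $1-e^{-v}\le v$, it holds whenever $a\ne b$ and

$$\pi_0(q)=a+\kappa_0(q)(a-b),\qquad \pi_1(q)=b+\kappa_1(q)(b-a),\qquad \kappa_0(q),\kappa_1(q)\ge0.\tag{13}$$

THEOREM 2 (Existence and value of the exponent). *Suppose the hypotheses of Theorem 1 hold together with (P), (W), or (N). Then $R_{0,n}$ converges $P_0$-almost surely to a constant $R_0$, and $I_n^S/n\to R_0$.*

*(a) Under (P) or (W), $R_0=d_0$. Under strict (P) or under (W), $\gamma_0>0$.*

*(b) Under (N), put $g_{t,i}=a_i^{1-t}b_i^t$ and $\chi(t)=\sum_ia_ig_{t,i}/c_i$. Then*

$$R_0=\min_{\substack{0\le y\le a\\ h\cdot y=0}}\{D(y\|b)+D(a-y\|c)\}=\max_{t\in\mathbb R}\ \min_{0\le w\le1}D\big(a\,\|\,wg_t+(1-w)c\big),\tag{14}$$

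*and $\gamma_0=-\log\min_t\chi(t)$. Thus $R_0=d_0$ if and only if $\min_t\chi(t)\le1$. If $c\ne b$, then $R_0>D(a\|b)$.*

PROOF. By Theorem 1, it suffices to show that $r_0=\bar r_0$ and to compute this value and $\gamma_0$.

Condition (P) extends to every $\nu\in\mathcal P_1$ by linearity, as does its strict form. For $|x|=1$, Jensen's inequality gives

$$D(x\|\nu)-\ell\cdot x\ge-\log\sum_i\frac{a_i\nu_i}{c_i}\ge0.$$

Hence $\gamma_0\ge0$ and $r_0=\bar r_0=d_0$. Under strict (P), a zero value forces $\nu=c$ and $x=a$. Since $a\notin\partial G_0$, this gives $\gamma_0>0$.

Under (W), $D(y\|a)<J_1(y)$ implies $\ell\cdot y>0$, so $y_i>0$ for some $i\in B_0$. The support requirement in (5) is therefore redundant. Every $x\in\partial G_0$ with $|x|=1$ then satisfies

$$D(x\|c)-\varepsilon\le J_1(x)=D(x\|a)\le D(x\|c).$$

It follows that $\ell\cdot x\le\varepsilon$ and $D(x\|c)\ge C(a,c)$. Thus $\gamma_0\ge C(a,c)-2\varepsilon>0$, which completes (a).

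Assume (N). If $|x|=1$ and $h\cdot x\ge0$, then (12) gives $\sum_ix_i\nu_i/b_i\le1$ for every $\nu\in\mathcal P_1$. Jensen's inequality yields

$$J_1(x)=D(x\|b)=D(x\|a)+h\cdot x.\tag{15}$$

If $h\cdot x>0$, then $x$ charges a category with $h_i>0$, and that category lies in $B_0$. If $h\cdot x\le0$, then $J_1(x)\le D(x\|b)\le D(x\|a)$. Hence $G_0=\{y\ge0:h\cdot y>0\}$, and symmetrically $G_1=\{y\ge0:h\cdot y<0\}$. Since $h\cdot a>0>h\cdot b$, both cones have boundary $\{y\ge0:h\cdot y=0\}$. This proves $r_0=\bar r_0$ and the first formula in (14).

On that boundary $D(y\|b)=D(y\|a)$, while $D(y\|a)+t\,h\cdot y=D(y\|g_t)$ for all $y$. The program is convex, and its affine constraint is feasible at an interior point of the box $0\le y\le a$. Lagrange duality gives

$$R_0=\max_t\min_{0\le y\le a}\{D(y\|g_t)+D(a-y\|c)\}.$$

Fix $t$ and put $\nu^{w}=wg_t+(1-w)c$. By the log-sum inequality, the expression in braces is at least $D(a\|\nu^{w})$ with $w=|y|$.

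Conversely, let $w$ minimize $D(a\|\nu^{w})$, and put $y_i=wa_ig_{t,i}/\nu^{w}_i$. If $w\in\{0,1\}$, then $|y|=w$. If $w$ is interior, the first-order condition gives $\sum_ia_ig_{t,i}/\nu^{w}_i=\sum_ia_ic_i/\nu^{w}_i=1$, so again $|y|=w$. This $y$ attains equality in the log-sum inequality, which proves the second formula.

For $|x|=1$ and $h\cdot x=0$, Jensen's inequality gives

$$J_1(x)-\ell\cdot x=D(x\|g_t)-\ell\cdot x\ge-\log\chi(t).$$

The function $\chi$ attains its minimum because $h$ has entries of both signs. At a minimizer, $x_i=a_ig_{t,i}/(c_i\chi(t))$ satisfies $h\cdot x=-\chi'(t)/\chi(t)=0$ and attains equality. This identifies $\gamma_0$.

Finally, a minimizer $y$ in (14) has $w=|y|<1$, because $h\cdot a>0$. The log-sum inequality gives $R_0\ge D(a\|wb+(1-w)c)$. By (15), $b$ minimizes the strictly convex function $D(a\|\cdot)$ on $\mathcal P_1$. Hence $R_0>D(a\|b)$ when $c\ne b$. □

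For two categories, identify each law with its probability of the favorable category.

COROLLARY 1 (Binary ratings). *Suppose $m=2$ and $\max_q\pi_0(q)<\min_q\pi_1(q)$.*

*(a) If $\pi_0$ and $\pi_1$ are nondecreasing, then $R_Q=d_Q$ and $\gamma_Q>0$ for both qualities.*

*(b) If they are nonincreasing, define $x\in(a,b)$ and $C$ by $C=K(x,a)=K(x,b)$. Then $R_0$ is given by* (1)*, and*

$$R_1=\min_{0\le w\le(1-b)/(1-x)}\left\{wC+(1-w)K\!\left(\frac{b-wx}{1-w},\,c'\right)\right\}.$$

*Moreover, $\gamma_0=2C-K(x,c)$ and $\gamma_1=2C-K(x,c')$, and $R_Q<d_Q$ exactly when $\gamma_Q<0$.*

PROOF. In (a), the sum in (P) equals

$$1+(\pi_1(q)-c)\left(\frac ac-\frac{1-a}{1-c}\right).$$

Since $a<c\le\pi_1(q)$, strict (P) holds. In (b), $\pi_0(q)\le a<b\le\pi_1(q)$, so (13) holds. The common boundary of the cones is the ray with favorable share $x$. Parametrizing it by $w=|y|$ turns (14) into (1), and (9) becomes $C-\{K(x,c)-K(x,a)\}$. The quality-one claims are symmetric. □

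## 5. Finite-horizon information loss

The equality $R_0=d_0$ says that the data-processing gap $I_n^H-I_n^S$ is $o(n)$. When detours have a strictly positive marginal cost, the gap is bounded.

THEOREM 3 (Bounded loss). *Suppose separation holds, each $\pi_Q(i,\cdot)$ is Lipschitz, and $\gamma_0>0$. There is a nonrandom $\Lambda\in(0,\infty)$ such that*

$$q_n\,e^{\ell\cdot S_n}\to\Lambda\qquad P_0\text{-almost surely}.\tag{16}$$

*Both $I_n^S-nd_0$ and $I_n^H-nd_0$ converge to finite limits. Under $P_0$, $\sqrt n\,(R_{0,n}-d_0)$ is asymptotically normal with mean zero and variance $\sum_ia_i\ell_i^2-d_0^2$.*

PROOF. Let $\mu$ be the law under which the $Y_t$ are independent with distribution $a$, and keep $q_t=q(S_t)$. Define

$$U_n=\prod_{t\le n}\frac{\pi_0(Y_t,q_{t-1})}{a_{Y_t}},\qquad W_n=\prod_{t\le n}\frac{\pi_1(Y_t,q_{t-1})}{c_{Y_t}},\qquad \Sigma=\sum_{t\ge0}q_t.$$

For some constant $A$, the logarithm of the $t$th factor in either product is at most $Aq_{t-1}$ in absolute value. Summing over histories gives

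$$\mathbb E_\mu[U_n;S_n=s]=p_0(s),\qquad \mathbb E_\mu[W_n;S_n=s]=p_1(s)e^{\ell\cdot s}.\tag{17}$$

Under $\mu$, $S_n/n\to a$, so Lemma 2(i) makes $\Sigma$ finite almost surely. Hence $U_n$ and $W_n$ have positive finite limits $U$ and $W$.

Both products need integrable bounds. For the first,

$$\mathbb E_\mu|U_{n+1}-U_n|=\mathbb E_0|\pi_0(q_n)-a|,$$

which is summable by Lemma 1. Thus $\sup_nU_n$ is integrable, $\mathbb E_\mu U=1$, and $P_0$ has density $U$ with respect to $\mu$.

For the second, recall the distance $\rho$, which is homogeneous. By compactness, choose $0<\varepsilon<\rho(a)$ so that $J_1(x)-\ell\cdot x\ge\gamma_0/2$ whenever $|x|=1$ and $0<\rho(x)<\varepsilon$. Let $\Gamma=\{y\ne0:\rho(y)\ge\varepsilon|y|\}$. Let $\mathcal E$ contain the counts outside $\Gamma$ from which one review can lead into $\Gamma$. All but finitely many $s\in\mathcal E$ have $0<\rho(s/|s|)<\varepsilon$. For these counts, Lemma 1 gives

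$$p_1(s)e^{\ell\cdot s}\le e^{-\gamma_0|s|/2}.$$

On $\Gamma$, $q(s)$ decays exponentially in $|s|$ by Lemma 2(i). The factors of $W_n$ after the last visit outside $\Gamma$ therefore have a product bounded by a constant $A'$. Hence

$$\sup_nW_n\mathbf 1\{S_n\in\Gamma\}\le A'\sum_{t\ge0}W_t\mathbf 1\{S_t\in\mathcal E\}.\tag{18}$$

By (17), the right side has expectation $A'\sum_{s\in\mathcal E}p_1(s)e^{\ell\cdot s}<\infty$.

The fields $\mathcal G_n=\sigma(S_n,Y_{n+1},Y_{n+2},\dots)$ decrease. Their intersection consists of permutation-invariant events, so it is $\mu$-trivial (Hewitt and Savage, 1955). By Theorem 2 of Blackwell and Dubins (1962), if $X_n\to X$ almost surely and $\sup_n|X_n|$ is integrable, then $\mathbb E[X_n\mid\mathcal G_n]\to\mathbb E[X\mid\bigcap_n\mathcal G_n]$ almost surely.

Apply this result to $U_n$ and to $W_n\mathbf 1\{S_n\in\Gamma\}$. By independence, conditioning these variables on $\mathcal G_n$ is the same as conditioning on $S_n$. Since $S_n\in\Gamma$ eventually, (17) gives

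$$\xi_n:=\log\frac{p_1(S_n)}{p_0(S_n)}+\ell\cdot S_n=\log\frac{\mathbb E_\mu[W_n\mid S_n]}{\mathbb E_\mu[U_n\mid S_n]}\to\log\mathbb E_\mu W.$$

The limit is finite. Convergence holds $\mu$-almost surely and hence $P_0$-almost surely. This proves (16) with $\Lambda=\eta\,\mathbb E_\mu W/(1-\eta)$.

Under $P_0$, $S_n-na$ is a martingale with bounded increments plus a term bounded by a constant multiple of $\Sigma$. The conditional variance of $\ell_{Y_t}$ tends to $\sum_ia_i\ell_i^2-d_0^2$. The martingale central limit theorem and (16) give the normal limit. Lemma 1 and Minkowski's inequality give $\mathbb E_0\Sigma^2<\infty$. The inequalities of Azuma and Chebyshev then give $P_0(S_n\notin\Gamma)=O(n^{-2})$.

The sequence $\xi_n$ is bounded in $L^2(P_0)$. Indeed, $e^{\xi_n}=\mathbb E_0[W_n/U_n\mid S_n]$, so Jensen's inequality gives $\xi_n\ge-2A\,\mathbb E_0[\Sigma\mid S_n]$. Equations (17) and (18) bound $\mathbb E_0[e^{\xi_n};S_n\in\Gamma]$. On the remaining event, of probability $O(n^{-2})$, $|\xi_n|\le2Mn$. Thus $\mathbb E_0\xi_n$ converges. Finally,

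$$I_n^S=\mathbb E_0[\ell\cdot S_n]-\mathbb E_0\xi_n,\qquad I_n^H=\mathbb E_0[\ell\cdot S_n]+\mathbb E_0\log(U_n/W_n).$$

Both $\mathbb E_0[\ell\cdot S_n]-nd_0$ and $\mathbb E_0\log(U_n/W_n)$ have increments of order $\mathbb E_0q_{n-1}$, so both converge. □

## 6. Primitive examples

In the underlying market, a customer has independent ex ante and ex post valuations $\theta$ and $\zeta$ and faces price $p$. She buys when $\theta+q+\mathbb E\zeta-p\ge0$. Her rating is determined by the position of $\theta+\zeta+Q-p$ among fixed thresholds.

Corollary 1 covers two common displays for all valuation distributions that satisfy the standing assumptions and strict separation. The share of likes among all arrivals is nondecreasing in $q$, because optimism adds buyers. The share of likes among likes and dislikes is nonincreasing in $q$, because the added buyers have lower $\theta$.

Theorem 2(b) also covers star ratings. Suppose $\zeta$ is uniform, all rating cutoffs lie inside its support, and exactly the purchasers' actions are reported. Then $\pi_Q(q)$ is an affine function of $Q+\mathbb E[\theta\mid\text{purchase at }q]$. The conditional mean is nonincreasing in $q$, so strict separation implies (13) for any number of categories.

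Xon (2026) takes $\theta\sim U[-1,1]$, $\zeta\sim U[-2,2]$, $p=1/5$, and thresholds $2/5$ and $4/5$, and displays the share of likes among all arrivals. By Corollary 1(a), the bounds $0.0288$ and $0.1181$ found there are the exact exponents. Under quality zero, with $k_n$ likes after $n$ arrivals, Theorem 3 gives

$$q_n\sim\Lambda\,(13/8)^{k_n}(37/42)^{n-k_n}.$$

Table 2 of that paper implies gaps $I_n^H-I_n^S$ of about $1.5$, $1.9$, $2.0$, and $2.1$ at its four horizons. Theorem 3 proves that this gap converges.

Now keep those primitives and report only likes and dislikes. A buyer leaves a like with probability $(1+\theta+Q)/4$ and a dislike with probability $(13/5-\theta-Q)/4$. Hence

$$\pi_Q(q)=\frac5{18}\Big(1+Q+\mathbb E[\theta\mid\theta\ge1/5-q]\Big).\tag{19}$$

For uniform $\theta$, this equals $(16+10Q-5q)/36$. If $\theta$ instead has density proportional to $(1+\theta)^3$ on $[-1,1]$, then $(c',a,b,c)\approx(0.4445,\,0.4709,\,0.7223,\,0.7487)$. Both markets have strict separation and strictly decreasing $\pi_Q$. Table 1 evaluates Corollary 1(b).

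TABLE 1. Exponents under negative selection

| Density of $\theta$ | Quality | Acemoglu et al. formula | Exact $R_Q$ | Bound $d_Q$ | $\gamma_Q$ |
|---|---|---|---|---|---|
| Uniform | 0 | 0.039 | 0.131 | 0.169 | −0.077 |
| Uniform | 1 | 0.039 | 0.128 | 0.164 | −0.074 |
| $\propto(1+\theta)^3$ | 0 | 0.140 | 0.176 | 0.176 | 0.016 |
| $\propto(1+\theta)^3$ | 1 | 0.130 | 0.158 | 0.158 | 0.019 |

In the first market, the information lost by the summary grows linearly with the number of reviews. In the second, the total loss is bounded even though selection is strictly negative.

## 7. A market without an exponent

An initial run of identical reviews can keep beliefs in a bounded range of log odds. If beliefs move irregularly along that run, the likelihood of a long run has no exponential rate. The next construction transmits this irregularity to typical counts.

THEOREM 4 (Nonexistence). *There is a three-category system with smooth positive review probabilities, strict separation, and prior $1/2$ such that, $P_0$-almost surely,*

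$$\limsup_nR_{0,n}=d_0,\qquad \liminf_nR_{0,n}\le d_0-\frac1{40}.$$

*It is generated by independent, continuously distributed valuations for which purchases occur at every belief and every buyer can leave every rating.*

PROOF. *The system.* The logistic map $F(z)=4z(1-4z)$ on $I=[0,1/4]$ has fixed points $0$ and $3/16$. It is conjugate to the full tent map, so the preimages of each fixed point are dense. For $z_0\in I$, put $z_t=F^t(z_0)$ and $T_k=\sum_{t<k}z_t$.

For each $j$, the set of $z_0$ with $T_k/k<1/j$ for some $k\ge j$ is open and dense. So is the set with $T_k/k>3/16-1/j$ for some $k\ge j$. By the standard Baire argument for irregular averages (see Takens, 2008), we can fix $z_0$ with

$$\liminf_kT_k/k=0,\qquad\limsup_kT_k/k\ge3/16.\tag{20}$$

Let $a=(95,4,1)/100$ and $c=(95/99,\,4/99,\,99)/100$. Index beliefs by $z=z_0+\log\{q/(1-q)\}$. Choose smooth functions $\sigma_0:\mathbb R\to(0,1)$ and $\sigma_1:\mathbb R\to(0,1/50)$ with

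$$(\sigma_0(z),\sigma_1(z))=\begin{cases}\big(c_1e^{2z-F(z)},\ c_1e^{z}\big),&z\in I,\\ (a_1,\ c_1),&z\notin[-1/4,1/2].\end{cases}$$

Both are below $1/50$ on $I$. Set $\pi_Q(1,q)=\sigma_Q(z)$. Divide the remaining probability between categories 2 and 3 in the proportions of $a$ for $Q=0$ and of $c$ for $Q=1$.

Strict separation holds because $\pi_0(3,q)\le1/5$ and $\pi_1(3,q)>9/10$ for all $q$. On $I$, $z+\log\{\sigma_1(z)/\sigma_0(z)\}=F(z)$. The belief index after an initial run of $t$ reviews in category 1 is therefore $z_t$.

*The likelihood ratio.* Consider a count $s$ with $n=|s|$ and $f=s_2+s_3\ge1$. The claim is that $p_1(s)/p_0(s)\notin[1/2,2]$. This places the belief index outside $[-1/4,1/2]$, so the two review laws at $s$ are $a$ and $c$.

Argue by induction on $n$. Exactly $\binom f{s_2}\binom{n-k-1}{f-1}$ histories with count $s$ have an initial category-1 run of length $k$. Relative to $k=0$, this number is

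$$\beta_k=\prod_{j=0}^{k-1}\frac{s_1-j}{s_1-j+f-1},\qquad0\le k\le s_1.$$

By the induction hypothesis, each such history has probability $a^s\omega_0(k)$ under quality zero and $c^s\omega_1(k)$ under quality one, where

$$\omega_0(k)=\frac{1-\sigma_0(z_k)}{1-a_1}\prod_{t<k}\frac{\sigma_0(z_t)}{a_1},\qquad\omega_1(k)=\frac{1-\sigma_1(z_k)}{1-c_1}\,e^{T_k}.$$

With $\Delta=s_1+s_2-s_3$, it follows that

$$\frac{p_1(s)}{p_0(s)}=99^{-\Delta}\,\frac{\sum_k\beta_k\omega_1(k)}{\sum_k\beta_k\omega_0(k)}.\tag{21}$$

Since $\omega_0(0)\ge19.6$ and $\omega_0(k)\le20(2/95)^k$, the denominator lies in $[19,21]$. For the numerator, $0.98\,e^{T_k}\le\omega_1(k)\le e^{T_k}\le e^{k/4}$. Put $k_0=\max\{s_1-f+1,0\}$. The factors of $\beta_k$ with $j\ge k_0$ are at most $1/2$, so $\beta_k\le2^{k_0-k}$. The numerator therefore lies in $[0.98,\ 3\cdot2^{k_0}]$.

If $\Delta\le-1$, the ratio (21) is at least $99(0.98)/21>2$. If $\Delta\ge0$, then $k_0\le\Delta+1$, and the ratio is at most $6/19<1/2$. This completes the induction.

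*The exponent.* By Lemma 1 and (4), $S_n/n\to a$ almost surely under $P_0$. Thus $n^{-1}\Delta\log99\to d_0$, and (21) gives

$$R_{0,n}=d_0-\frac1n\log\sum_k\beta_ke^{T_k}+o(1),$$

with $\beta_k$ evaluated at $S_n$. The sum lies between $1$ and $(n+1)e^{T_n}$. The first part of (20) gives $\limsup_nR_{0,n}=d_0$.

Next take $n=4k$ along a sequence on which $\liminf T_k/k\ge3/16$. Each factor of $\beta_k$ is at least $(s_1-k)/(n-k)$, which tends to $14/15$. The $k$th term alone gives

$$\liminf_nR_{0,n}\le d_0-\frac14\left(\frac3{16}-\log\frac{15}{14}\right)<d_0-\frac1{40}.$$

*The valuations.* Each $\pi_Q$ is constant on $[0,0.3]$ and on $[0.7,1]$. Extend it as a constant to negative arguments. Give $\theta$ a density proportional to $e^{-L\theta}$ on $[-0.7,0.1]$, and put $\Theta(t)=P(\theta\ge-t)$. For $t\in[-0.1,0.7]$, define

$$\phi_i(t-Q)=\pi_Q(i,t)+\frac{\Theta(t)}{\Theta'(t)}\,\partial_q\pi_Q(i,t).$$

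The two qualities give disjoint ranges of $t-Q$, so the definition is consistent. Since $0\le\Theta/\Theta'\le1/L$, these values are positive for large $L$. Extend $\phi_i$ to a smooth positive function on $[-2,2]$. The product rule gives

$$\int_{-0.1}^{q}\phi_i(t-Q)\,\Theta'(t)\,dt=\Theta(q)\,\pi_Q(i,q),\qquad0\le q\le0.7.\tag{22}$$

For small $\varepsilon>0$, define $\psi_i=\phi_i(-2)$ on $[-2,-2+\varepsilon)$ and continue by $\psi_i(v+\varepsilon)=\psi_i(v)+\varepsilon\phi_i'(v)$. A Riemann-sum estimate gives $\psi_i=\phi_i+O(\varepsilon)>0$ on $[-2,2]$. Also $\int_v^{v+\varepsilon}\psi_i=\varepsilon\phi_i(v)$, because the two sides agree at $v=-2$ and have the same derivative almost everywhere.

Give $\zeta-p$ the density $\delta\,\psi_i(\cdot-5i)$ on $[5i-2,5i+2]$ for $i=1,2,3$. For small $\delta>0$, this extends to a positive density on $[-30,30]$ with mean zero. Let category $i$ be the rating given for utility in $[5i,5i+\varepsilon)$, and leave all other actions unreported.

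A customer buys when $\theta\ge-q$. A buyer with $\theta=-t$ reports category $i$ with probability $\delta\varepsilon\,\phi_i(t-Q)$. By (22), the category law conditional on a report is $\pi_Q(q)$ for $q\le0.7$. For larger $q$, everyone buys and both laws are constant. The two supports ensure purchases at every belief and a positive probability of every rating. □

## 8. Scope

For count summaries, Theorem 1 removes the convergence hypothesis from the rate bound of Xon (2026) and adds a lower bound. Theorem 2 makes the bounds exact under (P), (W), or (N). Theorem 4 shows that existence of the exponent, which Theorem 4 of Acemoglu et al. (2022) asserts, does not follow from strict separation.

Corollary 1 settles the comparison in Proposition 2 of Acemoglu et al. (2022) for strictly separated binary ratings. Under positive selection, the summary and the full history have the same exponent. Under negative selection, the full history is strictly faster under quality $Q$ exactly when $\gamma_Q<0$.

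Outside the three selection conditions, Theorem 1 determines the exponent whenever $r_0=\bar r_0$ and otherwise gives only an interval. In particular, existence is not settled here for every strictly separated binary system, since selection may be strong and neither positive nor negative. Second-order behavior when $\gamma_0\le0$ also remains open.
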